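# Convexity-Preserving Smoothing over Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms on manifolds replace each loss by a local average, and their analyses pay for the geodesic convexity that averaging may destroy. We ask whether a better choice of average avoids this loss. On every Hadamard manifold of dimension at least two, we prove that the only convexity-preserving randomized smoothings with bounded error are random translations along the Euclidean factor. On a hyperbolic ball of radius $D$ and fixed dimension, we determine the optimal trade-off among error, smoothness and loss of convexity over all linear operators. In particular, exact convexity with error $\varepsilon$ requires smoothness $\Theta(D^2/\varepsilon)$, and $\Theta(e^D/\varepsilon)$ if sampling is local. Nonnegative curvature reverses the answer on symmetric spaces. There, including on Grassmann manifolds, the ordinary average over small balls preserves convexity exactly.

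**Keywords:** Riemannian optimization, randomized smoothing, geodesic convexity, Killing fields, bandit feedback

## 1. Introduction

*Randomized smoothing* is the standard way to obtain gradients from function values (Flaxman et al., 2005). To carry it to a homogeneous manifold $\mathcal M$, Wang et al. (2023) used the ball average

$$\hat f_\delta(x)=\frac1{V_\delta}\int_{\mathcal B_\delta(x)}f, \tag{1}$$

where $V_\delta$ is the volume of the ball. They observed that $\hat f_\delta$ may fail to be geodesically convex (g-convex) when $f$ is g-convex, and they bounded the failure.

The operator (1) is only one choice. A learner could assign any sampling distribution $\mu_x$ to each point and use

$$Sf(x)=\int f\,d\mu_x, \tag{2}$$

or could even use signed weights. We study the following question: *is the loss of convexity caused by the choice of average, or by the manifold?*

Linearity in $f$ is the essential restriction. It lets smoothing commute with sums and expectations of losses, and it underlies unbiased estimation from a single value.

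**Contribution** We answer the question in three settings.

- On Hadamard manifolds, we classify all convexity-preserving operators (2) with bounded error. We assume no homogeneity, no lower curvature bound and no regularity of $\mu_x$ (Theorem 3).
- On hyperbolic balls, we give matching upper and lower bounds for arbitrary linear operators and for local sampling rules (Theorems 5 and 6).
- On symmetric spaces of nonnegative curvature, we prove that (1) loses no convexity for small $\delta$. This yields a dichotomy for simply connected symmetric spaces (Theorem 7 and Corollary 8).

**Related Work** Approximate preservation of convexity by Riemannian mollifiers goes back to Greene and Wu (1976). Wang et al. (2023) proved that (1) satisfies the first-order convexity inequality up to $O(\delta)$. Sahinoglu and Shahrampour (2025) and Cai et al. (2026) obtained inequalities of the same order for tangent-space sampling. These are upper bounds for particular operators. The nonlinear Moreau envelope does preserve convexity on Hadamard manifolds (Azagra and Ferrera, 2006). In hyperbolic space it has smoothness $O(1/\varepsilon)$ for error $\varepsilon\le1$ (Criscitiello and Boumal, 2023).

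In geometry, Wolf (1964) proved that an isometry of a Hadamard manifold with bounded displacement translates the Euclidean factor. Theorem 3 extends this from isometries to all convexity-preserving Markov kernels. Janson and Tysk (2004) characterized convexity-preserving diffusions in Euclidean space. Ishige et al. (2024) showed that the Dirichlet heat flow preserves no concavity property on a curved domain. Table 1 compares our results with the closest earlier ones.

| Setting | This work | Previous work | Euclidean |
|---|---|---|---|
| Hadamard manifold, any kernel | only Euclidean translations preserve convexity | isometries (Wolf, 1964) | convolutions preserve convexity |
| Hyperbolic ball, linear operator | smoothness $\Theta(D^2/\varepsilon)$ | $O(1/\varepsilon)$, but nonlinear | $\Theta(1/\varepsilon)$ |
| Hyperbolic ball, local kernel | smoothness $\Theta(e^D/\varepsilon)$ | – | $\Theta(1/\varepsilon)$ |
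| Symmetric space of curvature $\ge0$, operator (1) | no defect | defect $O(\delta)$ (Wang et al., 2023) | no defect |

Table 1: Convexity-preserving smoothing in fixed dimension. $D$: radius of the feasible set; $\varepsilon$: error; $\delta$: averaging radius.

## 2. Preliminaries

**Riemannian manifolds** Manifolds are smooth, connected and complete, with metric $g$ and distance $d$. Balls $\mathcal B_r(x)$ are closed. A Hadamard manifold is simply connected with nonpositive sectional curvature. Its de Rham decomposition gives $\mathcal M=\mathbb R^k\times\mathcal M'$, where $\mathcal M'$ has no Euclidean factor. A *line* is a complete unit-speed geodesic in a Hadamard manifold.

**Function classes** A function on an open set is g-convex if it is convex along every geodesic in that set. We write $\mathcal C$ for the cone of Lipschitz g-convex functions on $\mathcal M$. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz.

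**Killing fields** On a symmetric space, each $X\in T_x\mathcal M$ has a *transvection field*: the Killing field $\eta$ with $\eta(x)=X$ and $\nabla\eta(x)=0$. Its flow moves $x$ along a geodesic. Differentiating (1) along this flow gives the formula of Wang et al. (2023, Section 4.2):

$$V_\delta\,\nabla^2\hat f_\delta(X,X)=\int_{\mathcal B_\delta(x)}\eta\eta f=\int_{\mathcal B_\delta(x)}\Big(\nabla^2f(\eta,\eta)+\langle\nabla f,\nabla_\eta\eta\rangle\Big). \tag{3}$$

## 3. Randomized Smoothing on Hadamard Manifolds

This section treats operators (2) defined on the whole manifold.

**Assumption 1** *$\mathcal M=\mathbb R^k\times\mathcal M'$ is a Hadamard manifold of dimension at least two, and $\mathcal M'$ has no Euclidean factor.*

**Assumption 2** *The $\mu_x$ are Borel probability measures with $\varepsilon:=\sup_x\int d(x,y)\,d\mu_x(y)<\infty$.*

Assumption 2 says exactly that $|Sf-f|$ is uniformly bounded over 1-Lipschitz $f\in\mathcal C$. To see necessity, take $f=d(x,\cdot)$.

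**Theorem 3 (Rigidity)** *Under Assumptions 1 and 2, $Sf$ is g-convex for every $f\in\mathcal C$ if and only if there is a single probability measure $\nu$ on $\mathbb R^k$ such that*

$$Sf(a,z)=\int f(a+v,z)\,d\nu(v)\qquad\text{for all }(a,z)\in\mathbb R^k\times\mathcal M'.$$

The proof is in Appendix B. On hyperbolic space, only the identity survives. On positive definite matrices with the affine-invariant metric, only random rescalings $A\mapsto e^sA$ survive. In dimension one the theorem fails, because martingale diffusions with variable volatility preserve convexity (Janson and Tysk, 2004).

## 4. Linear Smoothing on Bounded Sets

Online algorithms need convexity only on a bounded feasible set, and they can tolerate a small defect. We now measure what these relaxations allow.

### 4.1 Linear Smoothing Operators

Let $\mathbb H^n$, $n\ge2$, have curvature $-1$, and let $\mathcal K=\mathcal B_D(p)$ with $D\ge1$. The curvature constant $\zeta=D\coth D$ of Riemannian regret bounds is then of order $D$.

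**Definition 4** *An $(\varepsilon,\beta,\lambda)$-smoothing is a linear map $S$ from $\mathcal C-\mathcal C$ to functions on $\mathcal K$ such that, for every $L$-Lipschitz $f\in\mathcal C$:*

1. *$|Sf-f|\le\varepsilon L$ on $\mathcal K$;*
2. *$Sf$ is $\beta L$-smooth;*
3. *$(Sf\circ\gamma)''\ge-\lambda L$ almost everywhere along every unit-speed geodesic $\gamma$ in $\mathcal K$.*

The operator need not be positive, local or invariant, and it may use values of $f$ outside $\mathcal K$. Exact preservation of convexity is the case $\lambda=0$.

### 4.2 Smoothness Bounds

Below, $\asymp$ hides factors depending only on $n$, and $0<\varepsilon\le\varepsilon_0$ for a constant $\varepsilon_0(n)\le1/4$.

**Theorem 5 (Linear Case)** *For every $\lambda\ge0$, the infimum of $\beta$ over all $(\varepsilon,\beta,\lambda)$-smoothings satisfies*

$$\beta^\star\asymp\frac1\varepsilon+\frac1{\lambda+\varepsilon/D^2}.$$

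**Theorem 6 (Local Randomized Case)** *Among $(\varepsilon,\beta,0)$-smoothings of the form (2) in which each $\mu_x$ is a probability measure on $\mathcal B_\varepsilon(x)$, the infimum of $\beta$ is $\asymp e^D/\varepsilon$.*

Both proofs are in Appendix C. When $\lambda\ge\varepsilon/D^2$, the ball average attains the bound in Theorem 5. In this range, no linear operator improves its trade-off by more than a constant factor.

For smaller $\lambda$, we add a nonlocal correction to the ball average. Theorem 6 shows that local sampling cannot replace this correction at polynomial cost.

## 5. Smoothing in Non-Hadamard Cases

The defect bound of Wang et al. (2023, Lemma 22) gains an extra term when positive curvature is allowed. On symmetric spaces, nonnegative curvature in fact removes the defect.

**Theorem 7** *Let $\mathcal M$ be a symmetric space of nonnegative sectional curvature. There is $\delta_0>0$, depending only on $\mathcal M$, with the following property. If $0<\delta\le\delta_0$ and $f$ is g-convex on an open set $U$, then $\hat f_\delta$ is g-convex on $\{x:\mathcal B_\delta(x)\subset U\}$.*

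The proof is in Appendix D. To first order, the last term of (3) is a nonnegative pairing of $\nabla^2f$ with the curvature. In higher rank, as on most Grassmann manifolds, this pairing vanishes in flat directions and does not by itself absorb the remainders. We recover the missing directions from the first term of (3), by perturbing $\eta$ with a divergence-free field.

**Corollary 8** *For a simply connected symmetric space, the following are equivalent:*

1. *the sectional curvature is nonnegative;*
2. *all sufficiently small ball averages preserve g-convexity;*
3. *some operator (2) satisfying Assumption 2, with absolutely continuous $\mu_x$, maps $\mathcal C$ to g-convex functions.*

**Proof** Theorem 7 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If 1 fails, there is an irreducible factor $\mathcal N$ of noncompact type. Fix the other coordinates and apply $S$ to functions on $\mathcal N$. If $S$ preserves convexity, Theorem 3 forces the $\mathcal N$-marginal of each $\mu_x$ to be a point mass. Hence 3 fails. ■

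## 6. Conclusion

On nonflat Hadamard manifolds, the loss of convexity comes from the geometry and no sampling rule removes it. On hyperbolic balls it can be removed, at a quadratic price for linear operators and an exponential price for local sampling. On nonnegatively curved symmetric spaces it does not occur at small radii.

These results concern smoothing operators and do not change the exponents of known regret bounds. We have not determined the dependence on $n$ or an explicit $\delta_0$. For nonlocal probability kernels on a hyperbolic ball, our bounds leave a gap between $D^2/\varepsilon$ and $e^D/\varepsilon$.

## Appendix A. Standard Facts and Technical Lemmas

**Lemma 9 (Greene and Wu, 1976)** *If an open set carries a smooth function with positive definite Hessian, then every g-convex function on it is a locally uniform limit of smooth g-convex functions.*

This is their approximation theorem for strictly convex functions, applied after adding a small multiple of the given smooth function.

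**Lemma 10 (Bridson and Haefliger, 1999, Part II)** *On a Hadamard manifold, $d$ is jointly convex and $\exp_x$ does not decrease distances. For a closed convex set, the distance function is convex and the projection is 1-Lipschitz. Two distinct lines at bounded distance, called parallel, bound a flat totally geodesic strip. If every point lies on a parallel to a line $c$, then $c$ is tangent to the Euclidean factor.*

We also use that $q_z=\sqrt{1+d(\cdot,z)^2}$ is smooth and 1-Lipschitz on a Hadamard manifold, with positive definite Hessian.

**Lemma 11 (see Helgason, 1978)** *Let $\mathcal M=G/K$ be symmetric, with Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$ at $x$. Identify the tangent space at $\exp_xY$ with $\mathfrak p$ by radial parallel transport. At that point, the transvection field of $X$ satisfies*

$$\eta=\cosh(\operatorname{ad}Y)X,\qquad \nabla_v\eta=[Q,v],\qquad Q=-\sinh(\operatorname{ad}Y)X. \tag{4}$$

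*If $\mathcal M$ is irreducible of compact type, then it is Einstein, its metric comes from an invariant inner product on $\mathfrak g$, and the Weyl group of its restricted root system acts irreducibly.*

In (4), $\eta$ and $Q$ are the $\mathfrak p$- and $\mathfrak k$-components of $\operatorname{Ad}(e^{-Y})X$.

Finally, let $c$ be a line in $\mathbb H^n$. Let $y$ be the signed distance, increasing along $c$, to the hyperplane orthogonal to $c$ at $c(b)$. At a point at distance $r$ from $c(0)$ and angle $\alpha$ from $c'(0)$,

$$\sinh y=\sinh r\cos\alpha\cosh b-\cosh r\sinh b,\qquad \nabla^2y=\tanh y\,(g-dy^2). \tag{5}$$

## Appendix B. Proof of Theorem 3

Random translations clearly preserve convexity. For the converse, we repeatedly use that a bounded convex function on $\mathbb R$ is constant.

### B.1 Test Functions along a Line

Fix a line $\gamma$ with $\gamma(0)=x$. Let $\gamma(t(y))$ be the projection of $y$ onto $\gamma$. The normal exponential map is a diffeomorphism, so $t$ is a smooth submersion. Put

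$$W=\nabla t,\qquad Z=\{|W|=1\},\qquad q=\sqrt{1+d(\cdot,\gamma)^2}.$$

We have $0<|W|\le1$. Since $|W|$ is maximal on $Z$,

$$\nabla_WW=\tfrac12\nabla|W|^2=0\quad\text{on }Z. \tag{6}$$

Vary the perpendicular from $\gamma$ to $y$, parametrized on $[0,1]$, by moving $y$ with velocity $v$. The variation field $J$ has $|J(0)|=|\langle W,v\rangle|$ and $J(1)=v$. The second variation formula gives

$$\tfrac12\nabla^2\big(d(\cdot,\gamma)^2\big)(v,v)\ge\int_0^1|J'|^2\ge\big(|v|-|\langle W,v\rangle|\big)^2.$$

The positive semidefinite Hessians of $q$ and $d(\cdot,\gamma)^2$ have the same null vectors. Thus every nonzero null vector of $\nabla^2q$ lies over $Z$ and is a multiple of $W$.

**Lemma 12** *If $\psi\in C_c^\infty(\mathcal M)$ and $WW\psi\ge0$ on $Z$, then $S\psi=0$ on $\gamma$.*

**Proof** Fix $\sigma>0$. By (6), $\nabla^2(\psi+\sigma q_x)$ is positive on the nonzero null vectors of $\nabla^2q$. The unit tangent bundle over $\operatorname{supp}\psi$ is compact, so $\psi+\sigma q_x+\Lambda q\in\mathcal C$ for large $\Lambda$.

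The function $Sq\circ\gamma$ is convex and bounded, hence constant. Therefore $S(\psi+\sigma q_x)\circ\gamma$ is convex. Letting $\sigma\to0$ shows that $S\psi\circ\gamma$ is convex. By Assumption 2 and Markov's inequality, it tends to zero at both ends, so it vanishes. ■

### B.2 The Support Lies in the Euclidean Factor

Let $y\in\operatorname{supp}\mu_x$, and let $\Phi_s$ be the flow of the bounded field $W$. We claim that the orbit of $y$ stays in $Z$.

Suppose instead that $y=\Phi_{s_0}(z)$ with $z\notin Z$. Choose a small open disc $\Sigma$ around $z$ in its level set of $t$, and $b>0$, such that $\Phi_s(\Sigma)$ misses $Z$ for $|s|\le b$. Since $t$ strictly increases along orbits, $(z',s)\mapsto\Phi_s(z')$ is an open embedding of $\Sigma\times\mathbb R$.

Choose nonnegative functions $\chi\in C_c^\infty(\Sigma)$ and $\varphi\in C_c^\infty(\mathbb R)$ with

$$\chi(z)>0,\qquad \varphi(s_0)>0,\qquad \varphi''(s)\ge0\ \text{ for }|s|\ge b.$$

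Define $\psi(\Phi_s(z'))=\chi(z')\varphi(s)$, extended by zero. Lemma 12 gives $S\psi(x)=0$. But $\psi\ge0$ and $\psi(y)>0$, so $S\psi(x)>0$. This proves the claim.

By (6), the orbit of $y$ is a line. The function $t$ is constant along perpendiculars to $\gamma$, so the flow of $W$ preserves $d(\cdot,\gamma)$. Hence the orbit is parallel to $\gamma$. This holds for *every* line $\gamma$ through $x$.

Suppose $Y=\exp_x^{-1}y\ne0$, and let $\tilde Y$ be its parallel transport along such a line. The flat strip gives $\langle R(\tilde Y,\gamma')\gamma',\tilde Y\rangle=0$, which is also true when $y\in\gamma$. The Jacobi operator is semidefinite, so $R(\tilde Y,\gamma')\gamma'=0$, and $s\tilde Y(s)$ is a Jacobi field.

Consequently, for every $v\in T_x\mathcal M$, the differential $d(\exp_x)_v$ acts by parallel transport on both $Y$ and $v$. Thus $\exp_x$ is an isometric immersion on each plane containing $Y$. It does not decrease distances, so it preserves them on that plane. Every point of $\mathcal M$ therefore lies on a parallel to the line with direction $Y$. By Lemma 10, $Y$ is tangent to $\mathbb R^k$.

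### B.3 The Translation Law Is Constant

We now know that $\mu_x$ is the law of $x+v$, where $v$ has some law $\nu_x$ on $\mathbb R^k$. If $k=0$, the proof is complete.

Otherwise, any two points $x,x'$ lie in a flat $E$ of dimension at least two that is invariant under $\mathbb R^k$. Take $\mathbb R^k$ times a line of $\mathcal M'$, or $E=\mathcal M$ if $\mathcal M'$ is a point. Every $L$-Lipschitz convex function $f$ on $E$ extends to a member of $\mathcal C$, namely $\inf_{e\in E}\{f(e)+Ld(\cdot,e)\}$.

Identify $E$ with a Euclidean space, and take $f=\varphi(\langle\xi,\cdot\rangle)$ with $\varphi$ convex and Lipschitz. On each line orthogonal to $\xi$, the function $Sf$ is bounded and hence constant. Differences of such $\varphi$ include $C_c^\infty(\mathbb R)$. Therefore, for fixed $\xi$, the characteristic function $\hat\nu_z(\xi)$ depends on $z\in E$ only through $\langle\xi,z\rangle$.

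For linearly independent $\xi,\xi'$, choose $z$ with $\langle\xi,z\rangle=\langle\xi,x\rangle$ and $\langle\xi',z\rangle=\langle\xi',x'\rangle$. Then

$$|\hat\nu_x(\xi)-\hat\nu_{x'}(\xi')|=|\hat\nu_z(\xi)-\hat\nu_z(\xi')|\le\varepsilon|\xi-\xi'|.$$

Letting $\xi'\to\xi$ gives $\nu_x=\nu_{x'}$. ■

## Appendix C. Proofs of Theorems 5 and 6

In this appendix, positive constants $c,C,C_1,C_2$ depend only on $n$.

### C.1 Lower Bound in Theorem 5

Apply $S$ to $d(\cdot,p)$ and take a second difference at $p$ with step $4\varepsilon$. This gives $4\varepsilon\le16\beta\varepsilon^2$, so

$$\beta\ge\frac1{4\varepsilon}\ge1. \tag{7}$$

It remains to prove $1/\beta\le C(\lambda+\varepsilon/D^2)$. By (7), we may assume $D\ge4$.

For $\psi\in\mathcal C-\mathcal C$, let $\|\psi\|$ be the infimum of $\operatorname{Lip}f_1+\operatorname{Lip}f_2$ over decompositions $\psi=f_1-f_2$ with $f_i\in\mathcal C$. Linearity and Taylor's inequality give

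$$|S\psi-\psi|\le\varepsilon\|\psi\|,\qquad \operatorname{Lip}(\nabla S\psi)\le\beta\|\psi\|,\qquad |\nabla S\psi|\le2\beta\|\psi\|\ \text{ on }\mathcal B_{D-1}(p). \tag{8}$$

For $\psi$ supported in a ball of fixed radius, adding a multiple of $q_z$ shows that $\|\psi\|$ is bounded by a constant times its $C^2$ norm.

Use hyperboloid coordinates $(x_0,\dots,x_n)$, with $\gamma(t)=(\cosh t,\sinh t,0,\dots,0)$, $p=\gamma(0)$ and $\sinh y=x_2$. Put $N=\lfloor D\rfloor-1$. For $2\le j\le N-1$, let $\chi_j$ be a copy of a fixed smooth radial bump, equal to 1 at $\gamma(j)$ and supported in the interior of $\mathcal B_1(\gamma(j))$. For $0<a\le1$, define

$$u=\sqrt{a^2+y^2},\qquad F=u+\sqrt{1+y^2},\qquad \phi_j=\chi_j\,(a-a^2u''),$$

where $u''$ is the second derivative in $y$.

*Step 1: $C_1F+\phi_j$ is g-convex and $C$-Lipschitz.* Write $s=y/a$, $g^\top=g-dy^2$ and $k(s)=1-(1+s^2)^{-3/2}$, so that $\phi_j=a\chi_jk(s)$. By (5), $F$ is g-convex, and on $|y|\le1$,

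$$\nabla^2F\succeq c\,(A\,dy^2+B\,g^\top),\qquad A=1+\frac1{a(1+s^2)^{3/2}},\quad B=\frac{as^2}{\sqrt{1+s^2}}.$$

On the other hand,

$$\nabla^2\phi_j=ak\nabla^2\chi_j+k'(d\chi_j\otimes dy+dy\otimes d\chi_j)+\chi_j\Big(\frac{k''}a\,dy^2+k'\tanh y\;g^\top\Big).$$

We have $k\le Cs^2/(1+s^2)$, $k'=3s(1+s^2)^{-5/2}$ and $|k''|\le C(1+s^2)^{-5/2}$. Hence

$$ak\le C\min(A,B),\qquad k'^2\le CAB,\qquad |k''|/a\le CA,\qquad |k'y|\le CB.$$

Thus $\nabla^2\phi_j\succeq-C_1\nabla^2F$. The Lipschitz bound holds because $k$ and $k'$ are bounded.

*Step 2: summing second differences.* Let $R_\theta$ rotate the $(x_1,x_2)$-plane. The operator $S_\theta\psi=(S(\psi\circ R_{-\theta}))\circ R_\theta$ is again an $(\varepsilon,\beta,\lambda)$-smoothing. For a function $v$, write $v_j=v(\gamma(j))$ and $\partial_jv=v_{j+1}-2v_j+v_{j-1}$. Step 1 gives

$$-\partial_jS_\theta\phi_j\le C_1\partial_jS_\theta F+C\lambda.$$

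With $w_j=(j-1)(N-j)$, summation by parts gives

$$\sum_{j=2}^{N-1}w_j\partial_jv=(N-2)(v_1+v_N)-2\sum_{j=2}^{N-1}v_j.$$

Since $F$ is constant on $\gamma$ and $|S_\theta F-F|\le2\varepsilon$, we obtain

$$\sum_{j=2}^{N-1}w_j\,(-\partial_jS_\theta\phi_j)\le C(N\varepsilon+N^3\lambda)\qquad\text{for every }\theta. \tag{9}$$

*Step 3: a lower bound on average.* For $\psi\in C_c^\infty$, define $\bar S\psi=\frac1{2\pi}\int_0^{2\pi}S_\theta\psi\,d\theta$. The integrand is continuous in $\theta$ by the $C^2$ bound above. The operator $\bar S$ satisfies (8) and commutes with every $R_\theta$.

Fix $j$, and let $\xi$ be $e^{-j}$ times the Killing field generating $R_\theta$. Difference quotients converge in $C^2$, so $\bar S(\xi\psi)=\xi\bar S\psi$. The field $\xi$ and its derivatives of any fixed order are bounded on $\mathcal B_2(\gamma(j))$, uniformly in $j$. On $\mathcal B_1(\gamma(j))$ we have $\xi y=e^{-j}x_1/\cosh y\ge c$.

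On that ball, $u''=((\xi y)^{-1}\xi)^2u$. The product rule therefore gives

$$\chi_ju''=\xi\xi(b_2u)+\xi(b_1u)+b_0u.$$

Here the $b_i$ are smooth, supported in $\operatorname{supp}\chi_j$, and bounded in $C^2$ independently of $a$ and $j$. Since $\nabla^2(b_iu)=b_iu''dy^2+O(1)$, adding $C(u+q_{\gamma(j)})$ makes $b_iu$ g-convex. Hence $\|b_iu\|\le C$.

Commuting $\bar S$ with $\xi$ and using (8), we find, at $\gamma(j)$ and $\gamma(j\pm1)$,

$$|\bar S(\chi_ju'')|\le C\beta,\qquad |\bar S\chi_j-\chi_j|\le C\varepsilon.$$

Since $\partial_j\chi_j=-2$,

$$-\partial_j\bar S\phi_j\ge2a-Ca\varepsilon-Ca^2\beta\ge a,$$

provided $\varepsilon_0$ is small and $a=c/\beta$ with $c$ small.

Average (9) over $\theta$ and use $\sum w_j\ge cN^3$. This gives $1/\beta\le C(\varepsilon/N^2+\lambda)$, as required. ■

### C.2 Upper Bound in Theorem 5

The operators constructed here and in C.3 are continuous under locally uniform convergence. By Lemma 9, it suffices to prove their two-sided Hessian bounds for smooth $f$. Convexity ensures that the Lipschitz constants of the approximants on compact sets are asymptotically at most $L$.

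For $\delta\le1$ and unit $X$, formula (4) gives $|\eta|\le C$ and $|\nabla_\eta\eta|\le C\delta$ on $\mathcal B_\delta(x)$. Formula (3) and the divergence theorem then yield

$$|\hat f_\delta-f|\le\delta L,\qquad |\nabla^2\hat f_\delta|\le\frac{CL}\delta,\qquad \nabla^2\hat f_\delta(x)\succeq-C\delta\sup_{\mathcal B_\delta(x)}|\nabla f|\;g. \tag{10}$$

If $\lambda\ge\varepsilon/D^2$, taking $\delta=c\min(\varepsilon,\lambda)$ proves the claim. Otherwise it suffices to construct an $(\varepsilon,CD^2/\varepsilon,0)$-smoothing.

*Linear functionals that bound the slope.* Let $\{z_i\}$ be a maximal 1-separated subset of $\mathcal K$. Let $\chi_i\ge0$ now be a copy of a fixed smooth bump, equal to 1 on $\mathcal B_3(z_i)$ and supported in $\mathcal B_4(z_i)$. Put $\ell_i(f)=\int f\,\Delta\chi_i$. For smooth g-convex $L$-Lipschitz $f$, we claim that

$$c\sup_{\mathcal B_2(z_i)}|\nabla f|\le\ell_i(f)\le CL. \tag{11}$$

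The upper bound follows by one integration by parts.

For the lower bound, note that a hyperbolic ball carries no nonzero parallel vector field. Rellich compactness therefore gives $\int|V|\le C\int|\nabla V|$ for vector fields on $\mathcal B_3(z_i)$. Since $|\nabla^2f|\le\Delta f$, we get $\int_{\mathcal B_3(z_i)}|\nabla f|\le C\ell_i(f)$.

Now let $z\in\mathcal B_2(z_i)$ with $\nabla f(z)\ne0$. By convexity, $|\nabla f|\ge|\nabla f(z)|/2$ along every geodesic leaving $z$ within angle $\pi/3$ of $\nabla f(z)$. Integrating over this cone up to length one proves (11).

*Convex corrections with small overlap.* Choose a line $c_i$ with $c_i(0)=p$ and $c_i(r_i)=z_i$, $r_i\ge0$. Let $y_i$ be the signed distance in (5) with $b=r_i-2$. Fix a smooth convex function $\Theta$ that vanishes on $(-\infty,0]$, with $\Theta''$ compactly supported and positive on $[1,3]$. By (5), $\varphi_i=\Theta(y_i)$ satisfies

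$$0\preceq\nabla^2\varphi_i\preceq Cg,\qquad \nabla^2\varphi_i\succeq cg\ \text{ on }\mathcal B_1(z_i),\qquad 0\le\varphi_i\le CD\ \text{ on }\mathcal K.$$

At each $x\in\mathcal K$, at most $CD$ indices have $y_i(x)>0$. Indeed, for such an index with $r_i\ge2$, formula (5) gives $\cos\alpha>\tanh(r_i-2)$. The distance $h$ from $z_i$ to the line through $p$ and $x$ then satisfies $\sinh h=\sinh r_i\sin\alpha\le e^2$. So these separated points lie in a tube of bounded radius and length $O(D)$. Only boundedly many indices have $r_i<2$.

Define

$$Sf=\hat f_\delta+C_2\,\delta\sum_i\ell_i(f)\,\varphi_i.$$

Each $x\in\mathcal K$ lies in some $\mathcal B_1(z_i)$. For large $C_2$, the corresponding term cancels the defect in (10), by (11). All other terms are g-convex, so $Sf$ is g-convex. The overlap bound gives

$$|Sf-f|\le C\delta D^2L,\qquad |\nabla^2Sf|\le C(\delta^{-1}+\delta D)L.$$

Take $\delta=c\varepsilon/D^2$. ■

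### C.3 Proof of Theorem 6

For the lower bound, define $a\le\varepsilon$ by $\sinh a\cosh(D-1)=\sinh\varepsilon$. Fix $x\in\mathcal B_1(p)$ and orthogonal lines $c,\gamma$ with $c(0)=\gamma(0)=x$. Take $y$ as in (5) with $b=a$.

Then $y(\gamma(\pm(D-1)))=-\varepsilon$. So for the g-convex function $f=\max(y,0)$, the value $Sf$ is zero at both points. Convexity gives $Sf(x)=0$, and hence $\operatorname{supp}\mu_x\subset\{y\le0\}$. Varying $c$ gives $\operatorname{supp}\mu_x\subset\mathcal B_a(x)$.

Thus $S$ has error at most $a$ on $\mathcal B_1(p)$. The argument for (7) gives $\beta\ge1/(4a)$, which is of order $e^D/\varepsilon$.

For the upper bound, let $G$ be the identity component of the isometry group, and take the Cartan decomposition at $p$. Choose a smooth probability density $k$ for Haar measure, supported in $\exp\{Z\in\mathfrak g:|Z|\le a\}$, whose left-invariant derivatives satisfy $\int|Zk|\le C|Z|/a$. The operator

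$$Sf(x)=\int_Gf(\phi x)\,k(\phi)\,d\phi$$

preserves convexity. The Killing field of $Z$ has length at most $C|Z|e^D$ on $\mathcal K$, and its length is constant along its flow. So the displacement is at most $\varepsilon$ when $a=c\varepsilon e^{-D}$.

Let $X$ be a unit vector at $x=\exp_pY$, and take $Z=\cosh(\operatorname{ad}Y)^{-1}X$. Then $|Z|\le1$. By (4), its field has $\eta(x)=X$ and $Q=-\tanh(\operatorname{ad}Y)X$, so $|\nabla\eta(x)|\le C$. Moving one derivative onto $k$ gives $|\eta\eta Sf(x)|\le CL/a$. Since $|\nabla Sf|\le L$, we conclude that $|\nabla^2Sf(X,X)|\le CL/a$. ■

## Appendix D. Proof of Theorem 7

For small $\delta$, we may pass to the universal cover $\mathbb R^k\times\mathcal M_1\times\dots\times\mathcal M_m$, whose factors $\mathcal M_i$ are irreducible of compact type. By Lemma 9, applied locally, we may take $f$ smooth. The case $m=0$ is Euclidean, so assume $m\ge1$. Constants and $o(1)$ terms below are uniform in $f$ and in unit vectors $X$, as $\delta\to0$.

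### D.1 An Inequality on One Factor

Work on one compact factor, with $\operatorname{Ric}=\varrho g$. All integrals are over $\mathcal B_\delta(x)$. Let $\eta$ be the transvection field of $X$, and put

$$r=d(x,\cdot),\quad Y=\tfrac12\nabla r^2,\quad s=\tfrac12(\delta^2-r^2),\quad h=\nabla^2f,\quad \omega=\nabla\eta,\quad V=-\omega Y-\varrho s\eta.$$

The endomorphism $\omega$ is skew, so $V$ is tangent to the boundary sphere. The Killing identity $(\nabla_u\omega)v=R(u,\eta)v$ gives $\operatorname{div}(\omega Y)=\varrho\langle\eta,Y\rangle$. Since $\nabla s=-Y$, it follows that $\operatorname{div}V=0$. Define

$$I_1=\int\langle\nabla f,\omega\eta\rangle,\qquad I_2=\int\langle\nabla f,\omega V\rangle,\qquad I_3=-\int\langle\nabla f,\nabla_VV\rangle.$$

**Lemma 13** *There are $\tau,\delta_0>0$ such that $I_1+2\tau I_2-m\tau^2I_3\ge0$ for all $\delta\le\delta_0$, all $X$, and all smooth g-convex $f$.*

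**Proof** Each $I_j$ is quadratic in $X$, so let $|X|=1$. The three vector fields in these integrals are invariant under the geodesic symmetry at $x$. We may therefore symmetrize $f$ and subtract a constant, so that $f\ge f(x)=0$.

Let $\Gamma=\tanh(\operatorname{ad}Y)/\operatorname{ad}Y$, acting on $\mathfrak k$. For small $\delta$ it is symmetric and $\Gamma\succeq I$. Define a symmetric tensor $A$ by

$$\langle Av,w\rangle=\langle\Gamma[\eta,v],[\eta,w]\rangle.$$

By (4), $Q=\Gamma[\eta,Y]$. Consequently,

$$AY=[Q,\eta]=\omega\eta,\qquad \langle Aw,w\rangle\ge|[\eta,w]|^2.$$

We compare the $I_j$ with the nonnegative quantities

$$J_0=\int s^2\Delta f,\qquad J_1=\int s\langle A,h\rangle,\qquad J_2=\int s\langle\omega^*\omega,h\rangle.$$

*Step 1: two integral estimates.* Integration by parts and $\operatorname{div}Y\le n$, where $n$ is the dimension of the factor, give

$$\tfrac12J_0=\int s\langle Y,\nabla f\rangle=\int(r^2-s\operatorname{div}Y)f\ge\int\big(\delta^2-(n+2)s\big)f.$$

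Convexity gives $\langle Y,\nabla f\rangle\ge f$, so $\int sf\le J_0/2$. Hence

$$\delta^2\int f\le\tfrac{n+3}2J_0. \tag{12}$$

Next, let $F$ be a smooth field that vanishes at $x$, depends smoothly on $X$, and does not depend on $\delta$. Extend $E=\nabla F(x)$ by radial parallel transport. Then

$$\int s\langle\nabla f,F\rangle=\tfrac12\int s^2\langle E,h\rangle+O(\delta)J_0. \tag{13}$$

Indeed, the difference is $\int\langle\nabla f,F'\rangle$ with $F'=s(F-EY)+\frac12s^2\operatorname{div}E$. This field vanishes on the boundary and has divergence $O(\delta^3)$, so (12) applies.

*Step 2: $J_0\le C(J_1+J_2)$.* For a unit vector $e\in\mathfrak p$, let $\eta_e,Q_e$ be given by (4) with $e$ in place of $X$. The commutator

$$\xi=\nabla_\eta\eta_e-\nabla_{\eta_e}\eta=[Q_e,\eta]-\omega\eta_e$$

is a Killing field vanishing at $x$, with derivative $\Omega_e=-\operatorname{ad}[X,e]$ there. Since $|Q_e|\le C\delta$,

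$$\xi\otimes\xi\preceq C(\delta^2A+\omega^*\omega).$$

The flow of $\xi$ preserves both $s$ and volume. Using (13), we obtain

$$C(J_1+J_2)\ge\int s\,h(\xi,\xi)=-\int s\langle\nabla f,\nabla_\xi\xi\rangle=\tfrac12\int s^2\langle\Omega_e^*\Omega_e,h\rangle+O(\delta)J_0.$$

Sum over an orthonormal basis of vectors $e$. It suffices to show that $\sum_e\Omega_e^*\Omega_e$ is positive definite, since uniformity in $X$ then follows by compactness.

Suppose $[[X,e],w]=0$ for all $e$. Taking $e=w$ and pairing with $X$ gives $[X,w]=0$. Place $X$ and $w$ in a maximal abelian subspace. Taking $e$ in a root space gives $\alpha(X)\alpha(w)=0$ for each restricted root $\alpha$.

The span of the roots with $\alpha(X)\ne0$ is nonzero and Weyl-invariant. Indeed, reflections in roots vanishing on $X$ permute these roots, and every other root reflection is along a vector in their span. By irreducibility, these roots span the whole dual space. Thus $w=0$.

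*Step 3: $I_j=J_j+o(1)(J_1+J_2)$ for $j=1,2$.* Integration by parts gives

$$I_1=J_1+\int s\langle\nabla f,\operatorname{div}A\rangle,\qquad I_2=J_2+\int s\langle\nabla f,\operatorname{div}(\omega^*\omega)-\varrho\,\omega\eta\rangle.$$

Let $F$ be either remainder field. It is invariant under the geodesic symmetry, so $F(x)=0$. We claim that $E=\nabla F(x)$ satisfies $\langle Ew,w\rangle=0$ whenever $[X,w]=0$.

Along $\exp_x(tw)$, formula (4) gives $\eta=X$ and $\omega=0$. The second remainder field therefore vanishes there. For the first, write $A=M^*\Gamma M$ with $Mv=[\eta,v]$. The bracket is parallel for the canonical connection, so $\nabla M=0$ at these points. Also $Mw=0$. The product rule gives $\langle\operatorname{div}A,w\rangle=0$ there, which proves the claim.

By compactness, for every $\sigma>0$ there is $C_\sigma$ with

$$|\langle Ew,w\rangle|\le\sigma|w|^2+C_\sigma|[X,w]|^2.$$

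Since $\eta=X+O(\delta^2)$, we have $|[X,w]|^2\le2\langle Aw,w\rangle+C\delta^4|w|^2$. Apply these inequalities to the eigenvectors of $h\succeq0$ and use (13):

$$\Big|\int s\langle\nabla f,F\rangle\Big|\le C(\sigma+\delta+C_\sigma\delta^4)J_0+C_\sigma\delta^2J_1.$$

Since $\sigma$ is arbitrary, Step 2 finishes this step.

*Step 4: $I_3\le C(J_1+J_2)$.* We have $I_3-I_2=\int\langle\nabla f,F\rangle$ with $F=-\nabla_VV-\omega V$. On the boundary, $V=-\omega Y$ is tangential, and $\nabla Y\preceq I$ by Hessian comparison. Hence

$$\langle F,Y\rangle=\langle V,\nabla_VY\rangle-|V|^2\le0\quad\text{on the boundary}.$$

The bounds $V=O(\delta^2)$, $\nabla V=O(\delta)$, $\nabla^2V=O(1)$ and $\omega=O(\delta)$ give $|\operatorname{div}F|\le C\delta^2$. Since $f\ge0$, the divergence theorem and (12) give $I_3\le I_2+CJ_0$. Now use Steps 2 and 3.

Combining the steps,

$$I_1+2\tau I_2-m\tau^2I_3\ge\big(\min(1,2\tau)-Cm\tau^2-o(1)\big)(J_1+J_2).$$

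Choose first $\tau$ and then $\delta_0$ small. ■

### D.2 Combining the Factors

On the product, write $\eta=\eta_0+\dots+\eta_m$, where $\eta_0$ is the parallel Euclidean component. Then $\nabla_\eta\eta=\sum_{i\ge1}\omega_i\eta_i$.

Every slice of $\mathcal B_\delta(x)$ in the direction of $\mathcal M_i$ is a ball of radius at most $\delta$. Its function $s$ is the restriction of the function $s$ of the whole ball. So $V_i=-\omega_iY_i-\varrho_is\eta_i$ is smooth, divergence-free and tangent to the boundary of the whole ball.

Let $I_j^{(i)}$ be the integral of the corresponding $I_j$ over all slices, and let $\tau_i$ come from Lemma 13. Integration by parts gives $\int h(\eta,V_i)=-I_2^{(i)}$ and $\int h(V_i,V_i)=I_3^{(i)}$. Therefore (3) becomes

$$V_\delta\nabla^2\hat f_\delta(X,X)=\frac1m\sum_{i=1}^m\int h(\eta+m\tau_iV_i,\eta+m\tau_iV_i)+\sum_{i=1}^m\Big(I_1^{(i)}+2\tau_iI_2^{(i)}-m\tau_i^2I_3^{(i)}\Big).$$

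The first sum is nonnegative because $f$ is g-convex. The slices are totally geodesic, so Lemma 13 shows that the second sum is nonnegative too. ■
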